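\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Adaptation Rates of Multivariate Isotonic Least Squares\\ on a Lattice under $\ell_p$-loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the isotonic least squares estimator (LSE) adapts to piecewise constant signals on a lattice of fixed dimension $d\ge2$, with i.i.d.\ Gaussian errors. For every $1\le p<\infty$ and arbitrary side lengths, we find the $\ell_p$-risk at a constant signal up to constant factors. On a cubic lattice with $n$ points we do the same for the maximum risk over signals with at most $k$ rectangular blocks. For matrices and squared error loss the order is $(k/n)\log^{7/2}(en/k)$; the known bounds placed the exponent between $2$ and $8$. For $d\ge3$ the order is $(k/n)^{p/d}$, $(k/n)\log(en/k)$ or $k/n$, according as $p<d$, $p=d$ or $p>d$. It follows that, for $k\ge d+1$ and $n/k\to\infty$, the LSE is minimax rate optimal over these signals if and only if $p>d$. In particular, the univariate fact that the LSE matches the oracle rate for $p<2$ fails in every higher dimension.
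\end{abstract}

\section{Introduction}\label{sec:intro}

Write $[m]:=\{1,\dots,m\}$, and let $L:=[n_1]\times\dots\times[n_d]$ be a lattice with $n:=n_1\cdots n_d$ points, ordered coordinatewise. Suppose that we observe
\begin{equation}\label{eq:model}
y_x=\theta^*_x+\eps_x,\qquad\mbox{for } x\in L,
\end{equation}
where the errors $\eps_x$ are i.i.d.\ $N(0,\sigma^2)$. An array $\theta$ is \emph{isotonic} if $\theta_x\le\theta_{x'}$ whenever $x\le x'$. The isotonic arrays form a closed convex cone $\M$. With $Y:=(y_x)$, the least squares estimator (LSE) and its $\ell_p$-risk are
\[
\hat\theta:=\argmin_{\theta\in\M}\|Y-\theta\|_2^2,\qquad
R^{(p)}(\hat\theta,\theta^*):=\frac1n\,\E\|\hat\theta-\theta^*\|_p^p .
\]
A \emph{box} is a product of integer intervals. For $\theta\in\M$, let $k(\theta)$ be the least number of boxes in a partition of $L$ such that $\theta$ is constant on each box. Put $\M_k:=\{\theta\in\M:k(\theta)\le k\}$.

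The LSE is known to be more accurate on $\M_k$, for small $k$, than on general isotonic signals. The following two examples describe what is known about this \emph{adaptation}.

\medskip
\noindent{\bf Sequences ($d=1$).} Guntuboyina and Sen \cite[Theorems 2.1 and 2.2]{GS18}, building on Zhang \cite{Zhang02}, showed that for $\theta^*\in\M_k$,
\begin{equation}\label{eq:uni}
R^{(p)}(\hat\theta,\theta^*)\le C_p\,\sigma^p\times
\begin{cases}
(k/n)^{p/2}, & 1\le p<2,\\
(k/n)\log(en/k), & p=2,\\
k/n, & p>2.
\end{cases}
\end{equation}
An oracle that knows the blocks and averages over each has risk of order $\sigma^p(k/n)^{p/2}$ when the blocks are of equal size. So ignorance of the blocks costs the LSE only a constant factor for $p<2$, and a logarithm at $p=2$. See \cite{SGP19} for exact formulas at a constant signal and \cite{Baraud26} for $\ell_1$-bounds under weak assumptions on the errors.

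\medskip
\noindent{\bf Matrices and higher order arrays ($d\ge2$).} For squared error loss, Chatterjee et al.\ \cite{CGS18} (for $d=2$) and Han et al.\ \cite{HWCS19} (for $d\ge3$) proved
\begin{equation}\label{eq:known}
R^{(2)}(\hat\theta,\theta^*)\le\inf_{\theta\in\M}\left[\frac{\|\theta^*-\theta\|_2^2}{n}+C_d\,\sigma^2\Big(\frac{k(\theta)}{n}\Big)^{2/d}\log^8(en)\right].
\end{equation}
At a constant signal on a cubic lattice, the known lower bounds are of order $\sigma^2(\log n)^2/n$ for $d=2$ and $\sigma^2n^{-2/d}$ for $d\ge3$; see \cite{HWCS19}. Guntuboyina and Sen \cite[Sections 3.2 and 6]{GS18} expected that the logarithmic factors for matrices could be reduced, and they asked for multivariate results under $\ell_p$-loss.

\medskip
In this paper we determine how far \eqref{eq:known} can be improved and how much of \eqref{eq:uni} survives when $d\ge2$. For real $N\ge1$ define $\rho_{p,d}(N)$ by the table
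\begin{equation}\label{eq:rho}
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
 & 1\le p<d & p=d & p>d\\ \hline
d=2 & N^{-p/2}\log^{3p/4}(eN) & N^{-1}\log^{7/2}(eN) & N^{-1}\\
d\ge3 & N^{-p/d} & N^{-1}\log(eN) & N^{-1}
\end{array}
\end{equation}
We prove that on a cubic lattice ($n_1=\dots=n_d$), for all $1\le k\le n$,
\begin{equation}\label{eq:main}
\sup_{\theta^*\in\M_k}R^{(p)}(\hat\theta,\theta^*)\asymp\sigma^p\rho_{p,d}(n/k).
\end{equation}
The upper bound holds on every lattice and extends to oracle inequalities. Thus the best exponent of the logarithm in \eqref{eq:known} is $7/2$ for $d=2$ and $0$ for $d\ge3$, and the change of regime in \eqref{eq:uni} moves from $p=2$ to $p=d$. To our knowledge, the exponent $7/2$ is new both as an upper and as a lower bound, and so is the threshold $p=d$.

Section~\ref{sec:const} gives the risk at a constant signal. Section~\ref{sec:adapt} treats piecewise constant signals and compares the LSE with the best possible estimator. The probabilistic estimates behind these results, and their origin in the theory of random matchings, are described in Section~\ref{sec:width}. Section~\ref{sec:open} lists some open problems, and Appendix~\ref{sec:proofs} contains the proofs.

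Throughout, model \eqref{eq:model} is assumed, and $d\ge2$ and $1\le p<\infty$ are fixed. The positive constants $c$ and $C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $p$ and $d$.

\section{Risk at a constant signal}\label{sec:const}

For $x\in[1,\infty)^d$, let $x_{(1)}\ge\dots\ge x_{(d)}$ be its ordered coordinates, with the convention $x_{(3)}:=1$ when $d=2$. Define
\begin{equation}\label{eq:h}
h(x):=\frac{\log^{3/4}\big(e\,x_{(2)}/x_{(3)}\big)}{\sqrt{x_{(1)}\,x_{(2)}}} .
\end{equation}
For a box $Q$ with side lengths $a_1,\dots,a_d$, put
\[
H_p(Q):=\sum_{x\in[a_1]\times\dots\times[a_d]}h(x)^p .
\]

\begin{theorem}\label{thm:const}
Let $n_1,\dots,n_d\ge1$ be arbitrary and let $\theta^*$ be constant. Then
\[
R^{(p)}(\hat\theta,\theta^*)\asymp\frac{\sigma^p}{n}\,H_p(L).
\]
\end{theorem}

If all sides but one have length one, then $H_p(L)=\sum_{j\le n}j^{-p/2}$, which is the sum behind the three cases of \eqref{eq:uni}. In general, $h(x)$ is the order of the largest sum of standardized noise over a lower set of the box $\{x'\in L:x'\le x\}$, divided by the volume of that box. It depends only on the three longest sides. When $d\ge3$ and all coordinates are of order $r$, it is of order $1/r$. There are about $r^d$ such points, and this is the source of the threshold $p=d$.

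\begin{corollary}\label{cor:const}
For every box $Q$ we have $H_p(Q)\lesssim|Q|\,\rho_{p,d}(|Q|)$, and the two sides have the same order when $Q$ is a cube. If $d=2$, $n_1\ge n_2$ and $\theta^*$ is constant, then
\begin{equation}\label{eq:statdim}
R^{(2)}(\hat\theta,\theta^*)\asymp\frac{\sigma^2}{n}\,\log(en_1)\,\log^{5/2}(en_2).
\end{equation}
\end{corollary}

\begin{remark}[Statistical dimension]
The quantity $nR^{(2)}(\hat\theta,0)/\sigma^2$ is the statistical dimension of $\M$ in the sense of \cite{ALMT14}. For square matrices it is therefore of order $\log^{7/2}(en)$. The exponent arises as $2+2\cdot\frac34$: there are about $\log^2n$ dyadic rectangles, and a typical one contributes $(\log^{3/4}n)^2$.
\end{remark}

\section{Adaptive risk bounds}\label{sec:adapt}

\subsection{Piecewise constant signals}

Part (a) of the next theorem is the multivariate counterpart of the block-by-block bound in \cite[Theorem 2.2]{GS18}, together with a converse. Part (b) allows the model to be misspecified.

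\begin{theorem}\label{thm:adapt}
\begin{enumerate}
\item[(a)] Let $\theta^*\in\M$ be constant on each box of a partition $Q_1,\dots,Q_k$ of $L$. Then
\[
R^{(p)}(\hat\theta,\theta^*)\lesssim\frac{\sigma^p}{n}\sum_{i=1}^kH_p(Q_i)\lesssim\sigma^p\rho_{p,d}(n/k).
\]
If in addition $\theta^*_x<\theta^*_{x'}$ whenever $x\le x'$ lie in different boxes, then
\[
\liminf_{\sigma\downarrow0}\ \sigma^{-p}R^{(p)}(\hat\theta,\theta^*)\gtrsim\frac1n\sum_{i=1}^kH_p(Q_i).
\]
\item[(b)] For every $\theta^*\in\R^L$,
\begin{align}
R^{(2)}(\hat\theta,\theta^*)&\le\inf_{\theta\in\M}\left[\frac{\|\theta^*-\theta\|_2^2}{n}+C\sigma^2\rho_{2,d}\Big(\frac n{k(\theta)}\Big)\right],\label{eq:sharp}\\
R^{(p)}(\hat\theta,\theta^*)^{1/p}&\le\inf_{\theta\in\M}\left[\frac{2\|\theta^*-\theta\|_p}{n^{1/p}}+C\sigma\,\rho_{p,d}\Big(\frac n{k(\theta)}\Big)^{1/p}\right].\label{eq:oraclep}
\end{align}
\item[(c)] If $n_1=\dots=n_d$, then \eqref{eq:main} holds for all $1\le k\le n$.
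\end{enumerate}
\end{theorem}

By (c), on a cubic lattice the remainder terms in \eqref{eq:sharp} and \eqref{eq:oraclep} have the smallest possible order as functions of $n$ and of an upper bound on $k(\theta)$. The case $d=2$, $p<2$ should be compared with \eqref{eq:uni}. The univariate logarithm disappears once $p<2$, because it comes from the two ends of each block. The matrix LSE still loses the factor $\log^{3p/4}(en/k)$ relative to the oracle, even when $k=1$.

\begin{remark}
A decomposition into dyadic rectangles was already used in \cite{CGS18}, where it was combined with metric entropy bounds for isotonic matrices. We apply it to the level sets of the LSE. This gives the deterministic inequality \eqref{eq:determ}, which loses only a constant factor, for every $p$. For the lower bound we build one monotone test array that collects the contributions of all the dyadic boxes at once.
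\end{remark}

\subsection{Comparison with the minimax risk}

Some of the loss relative to the oracle is shared by all estimators. To separate this part, let
\[
\mathfrak R^{(p)}_k:=\inf_{\tilde\theta}\sup_{\theta^*\in\M_k}R^{(p)}(\tilde\theta,\theta^*),
\]
where the infimum is over all estimators.

\begin{theorem}\label{thm:minimax}
Let $n_1=\dots=n_d$ and $d+1\le k\le n$. If $p\ne2$, then $\mathfrak R^{(p)}_k\asymp\sigma^p(k/n)^{\min(p,2)/2}$. If $p=2$, then $\mathfrak R^{(2)}_k\lesssim\sigma^2(k/n)\log^d(en/k)$. Consequently, the ratio
\[
\sup_{\theta^*\in\M_k}R^{(p)}(\hat\theta,\theta^*)\Big/\mathfrak R^{(p)}_k
\]
is bounded if $p>d$, and tends to infinity as $n/k\to\infty$ if $1\le p\le d$.
\end{theorem}

\begin{remark}
The upper bounds on $\mathfrak R_k^{(p)}$ are not new. They are attained by the block estimator of \cite{FLN20,DZ20}, whose $\ell_p$-risk was analyzed by Deng and Zhang \cite{DZ20}; we include a short proof for completeness. For $p=2$ and $d\ge3$, the suboptimal adaptation of the LSE is known from \cite{HWCS19,DZ20}. For matrices, the earlier lower bound $(\log n)^2/n$ left open whether the LSE adapts as well as the block estimator. It does not: it is worse by a factor of order at least $\log^{3/2}(en/k)$.
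\end{remark}

\section{Gaussian sums over lower sets}\label{sec:width}

In this section $\sigma=1$, and $S(A):=\sum_{x\in A}\eps_x$. A subset $A$ of a box $Q$ is a \emph{lower set} of $Q$ if $x\in A$, $x'\in Q$ and $x'\le x$ imply $x'\in A$. If $Q$ has side lengths $a=(a_1,\dots,a_d)$, put
\[
M(Q):=\max\{S(A):A\mbox{ is a lower set of }Q\},\qquad W(a):=\E M(Q).
\]
The empty set is allowed, so $M(Q)\ge0$.

\begin{lemma}[Squares]\label{lem:square}
$W(m,m)\asymp m\log^{3/4}(em)$ for all $m\ge1$.
\end{lemma}

\begin{lemma}[Boxes]\label{lem:box}
$W(a)\asymp a_1\cdots a_d\,h(a)$ for all positive integers $a_1,\dots,a_d$.
\end{lemma}

\begin{remark}
Lemma~\ref{lem:square} is a Gaussian lattice version of the up-right matching theorem for uniform random points in a square. The lower bound in that theorem is due to Shor \cite{Shor86}, and the upper bound to Leighton and Shor \cite{LS89} and Rhee and Talagrand \cite{RT88}; see also \cite{CS91} and \cite[Chapter 4]{Tal14}. The exponent $3/4$ and the main ideas of our proof of the lemma come from these works. We give a direct argument so that no transfer between the two models is needed. The lower bound in Lemma~\ref{lem:box} uses an antichain, as in \cite{HWCS19}, but the antichain consists of planar tiles in place of points.
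\end{remark}

\section{Some open problems}\label{sec:open}

\noindent{\bf Pointwise risk.} Theorem~\ref{thm:const} concerns the risk summed over the lattice. At a constant signal, is $\E|\hat\theta_x-\theta^*_x|$ of order $\sigma\{h(x)+h(\bar x)\}$ at every $x$, where $\bar x_l:=n_l+1-x_l$? Our proofs do not decide this.

\medskip
\noindent{\bf The leading constant.} We do not know whether the statistical dimension of the cone of square isotonic matrices, divided by $\log^{7/2}n$, converges.

\medskip
\noindent{\bf General level sets.} Cutting a non-rectangular level set into boxes may be wasteful. It would be useful to have an analogue of $H_p$ for an arbitrary difference of two lower sets.

\appendix
\section{Proofs}\label{sec:proofs}

By scaling we take $\sigma=1$. For a box $Q$, let $\Pi_Qz$ be the projection of the restriction of $z$ to $Q$ onto the isotonic arrays on $Q$. We begin with four standard facts.

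Let $u=\Pi_Qz$, so that $\langle z-u,\theta-u\rangle\le0$ for every isotonic $\theta$. Taking $\theta=u+g$ gives
\begin{equation}\label{eq:P1}
\langle z,g\rangle\le\langle u,g\rangle\qquad\mbox{for every isotonic }g .
\end{equation}
Next, for isotonic $\theta$ and $t\in\R$,
\begin{equation}\label{eq:P2}
\sum_{x:\,u_x>\theta_x+t}(u_x-z_x)\le0\qquad\mbox{and}\qquad\sum_{x:\,u_x<\theta_x-t}(u_x-z_x)\ge0 .
\end{equation}
To see this, let $D=\{u>\theta+t\}$. If $x\le x'$, $u_x=u_{x'}$ and $x'\in D$, then $x\in D$. Hence $u-s\one_D$ is isotonic for small $s>0$, which gives the first inequality. The second is symmetric. (See \cite[Chapter 1]{RWD88} and \cite{Baraud26} for such perturbations.)

Third, $v_+^p=p(p-1)\int_0^\infty t^{p-2}(v-t)_+\,dt$ for $p>1$. So for $p\ge1$ and weights $w_j>0$,
\begin{equation}\label{eq:integrate}
\sum_i(u_i-t)_+\le\sum_jw_j(v_j-t)_+\ \mbox{ for all }t\ge0
\quad\Longrightarrow\quad\sum_i(u_i)_+^p\le\sum_jw_j(v_j)_+^p .
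\end{equation}

Finally, $M(Q)$ is a $\sqrt{|Q|}$-Lipschitz function of $\eps$. By Gaussian concentration, $M(Q)-\E M(Q)$ is sub-Gaussian with variance proxy $|Q|$. Also $\E M(Q)\ge\E S(Q)_+=\sqrt{|Q|/(2\pi)}$. Therefore
\begin{equation}\label{eq:moment}
\sqrt{|Q|}\lesssim\E M(Q)\qquad\mbox{and}\qquad\E M(Q)^p\lesssim\big(\E M(Q)\big)^p .
\end{equation}

The function $W$ is nondecreasing in each argument, and $h$ changes by a bounded factor when each coordinate changes by a factor of at most two. So in Lemmas~\ref{lem:square} and~\ref{lem:box} we may assume that all side lengths are powers of two.

\subsection{Proof of the upper bound in Lemma~\ref{lem:square}}

Let $2m=2^J$ and $\delta:=J^{-1/2}$. For a real function $g$ on $[-m,m]$, set
\[
A(g):=\{x\in[m]^2:\min(x_1,x_2)\le g(x_1-x_2)\}.
\]
Given a lower set $A$, let $\phi(s)$ be the number of its points on the diagonal $x_1-x_2=s$. Then $A=A(\phi)$, $\phi(\pm m)=0$ and $|\phi(s+1)-\phi(s)|\le1$.

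\medskip
\noindent\emph{Approximation.} For $0\le j\le J$, let $w_j:=2^{J-j}$, and call $-m,-m+w_j,\dots,m$ the nodes of level $j$. Let $\phi_j$ interpolate $\phi$ linearly between these nodes. Define $g_j$ in the same way after rounding the nodal values up to multiples of $\delta w_j$. Then $0\le g_j-\phi_j<\delta w_j$. In particular $A(g_J)=A$. Also $g_0=0$, so $A(g_0)=\emptyset$.

The values of $g_j-g_{j-1}$ at the interior nodes of level $j$ form a vector $\delta w_jz_j$ with $z_j\in\Z^{2^j-1}$. Put
\[
b_j:=1+2^{-j}\|z_j\|_1,\qquad\beta_j:=\sum_{i=1}^j2^{i-j}b_i\ \ge b_j .
\]
Let $e_j\ge0$ be the root mean square of $(\phi_j-\phi_{j-1})'$ over $[-m,m]$. These derivatives are orthogonal and add up to $\phi_J'$, so $\sum_je_j^2\le1$. The function $\phi_j-\phi_{j-1}$ vanishes at the nodes of level $j-1$. By the Cauchy--Schwarz inequality, its absolute values at the $2^{j-1}$ new nodes add up to at most $2^{j-1}w_je_j$. It differs from $g_j-g_{j-1}$ by at most $2\delta w_j$. Hence $b_j\le3+e_j/\delta$, and
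\begin{equation}\label{eq:beta}
\sum_{j=1}^J\beta_j\le8J,\qquad\max_j\beta_j\le8\sqrt J .
\end{equation}

\noindent\emph{Union bound.} Any sequence of integer vectors $(z_1,\dots,z_j)$ determines $g_{j-1}$, $g_j$, $b_j$, $\beta_j$ and the centered Gaussian variable $X_j:=S(A(g_j))-S(A(g_{j-1}))$. Its variance satisfies
\[
\operatorname{Var}X_j\le\sum_{|s|<m}\big(|g_j(s)-g_{j-1}(s)|+1\big)\le\delta w_j^2\|z_j\|_1+2m\le4m^22^{-j}b_j\big(\delta+2^{j-J}\big).
\]
Since $2^j\beta_j=\sum_{i\le j}(2^i+\|z_i\|_1)$ and $\sum_{z\in\Z}e^{-2|z|}<2$,
\[
\sum_{j=1}^J\ \sum_{z_1,\dots,z_j}\exp(-2^{j+1}\beta_j)\le\sum_{j=1}^J\prod_{i=1}^j(2e^{-2})^{2^i}\le1 .
\]
Thus for $t\ge0$, with probability at least $1-e^{-t}$, all of these variables satisfy
\[
X_j\le\sqrt{2(2^{j+1}\beta_j+t)\operatorname{Var}X_j}\le Cm\sqrt{2+t}\;\beta_j\big(\sqrt\delta+2^{(j-J)/2}\big).
\]
On this event, \eqref{eq:beta} shows that every lower set $A$ has
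\[
S(A)=\sum_{j=1}^JX_j\le Cm\sqrt{2+t}\,\big(J^{3/4}+J^{1/2}\big).
\]
Integrating the tail gives $W(m,m)\lesssim mJ^{3/4}$. \qed

\subsection{Proof of the lower bound in Lemma~\ref{lem:square}}

By \eqref{eq:moment} we may assume that $m$ is large. Now let $J:=\lfloor(\log_2m)/6\rfloor$, $\delta:=1/(4\sqrt J)$ and $w_j:=m8^{-j}$. Then $\delta w_j\ge\delta\sqrt m\ge4$ for $j\le J$. Let $\mathcal D_j$ be the division of $[0,m]$ into intervals of length $w_j$.

We construct random continuous functions $f_0=0,f_1,\dots,f_J$ on $[0,m]$, with $f_j$ affine on each interval of $\mathcal D_j$. For $j<J$, call $I\in\mathcal D_j$ \emph{active} if $|f_j'|\le1/2$ on $I$. For such an $I$ define the test set
\[
T_I:=\big\{(r,s)\in\Z^2:\ r\in I,\ \operatorname{dist}(r,\partial I)\ge w_j/4,\ |s-(m-r)-f_j(r)|\le\delta w_j/8\big\},
\]
and put
\[
f_{j+1}(r):=f_j(r)+\delta\operatorname{sign}\big(S(T_I)\big)\operatorname{dist}(r,\partial I),\qquad r\in I .
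\]
On the other intervals put $f_{j+1}:=f_j$.

Each $f_j$ vanishes at $0$ and $m$, and $|f_j'|\le1/2+\delta\le3/4$. A point of $T_I$ therefore satisfies $|s-(m-r)|\le(3/4+\delta/2)\min(r,m-r)$. So $T_I\subset[m]^2$, and the construction is well defined. Moreover $r\mapsto m-r+f_J(r)$ is decreasing, so
\[
A:=\{(r,s)\in[m]^2:s\le m-r+f_J(r)\}
\]
is a lower set.

\medskip
\noindent\emph{The test sets are disjoint.} This is clear within one level. Let $I\in\mathcal D_j$ be active. Every point of $T_I$ is at vertical distance at least $\delta w_j/8$ from the curve $s=m-r+f_{j+1}(r)$. It is below the curve if $S(T_I)>0$ and above it if $S(T_I)<0$. All later curves and test sets are within vertical distance $\sum_{i>j}\delta w_i/2=\delta w_j/14$ of this curve. Hence $T_I$ meets no later test set. Also, $T_I\subset A$ if $S(T_I)>0$, and $T_I\cap A=\emptyset$ if $S(T_I)<0$.

The test sets of each level are determined by the errors examined at earlier levels, and they contain none of those errors. Given the past, the errors in them are therefore independent standard normal variables. In the same way, the errors that are never examined have conditional mean zero given the examined ones, which determine $A$. It follows that
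\begin{equation}\label{eq:gain}
\E S(A)=\E\sum_{j<J}\ \sum_{I\in\mathcal D_j\text{ active}}S(T_I)_+=\E\sum_{j<J}\ \sum_{I\in\mathcal D_j\text{ active}}\sqrt{|T_I|/(2\pi)} .
\end{equation}

\noindent\emph{Most intervals are active.} The function $f_{i+1}'-f_i'$ is bounded by $\delta$. It has mean zero on each interval of $\mathcal D_i$, where $f_i'$ is constant. So the mean square of $f_j'$ over $[0,m]$ is at most $j\delta^2\le1/16$, whatever the errors are. At least three quarters of the intervals of $\mathcal D_j$ are thus active. Also $|T_I|\ge(w_j/2)\lfloor\delta w_j/4\rfloor\ge\delta w_j^2/16$. Each level contributes at least $cm\sqrt\delta$ to \eqref{eq:gain}, and so $W(m,m)\gtrsim mJ\sqrt\delta\asymp mJ^{3/4}$. \qed

\subsection{Proof of Lemma~\ref{lem:box}}

Let $a_1\ge\dots\ge a_d$ be powers of two.

\medskip
\noindent\emph{Upper bound.} We first show that for positive integers $m,b_1,\dots,b_d$, with $v:=b_1\cdots b_d$,
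\begin{equation}\label{eq:tile}
W(mb_1,\dots,mb_d)\le\sqrt v\;W(m,\dots,m)+Cm^{d-1}W(b_1,\dots,b_d).
\end{equation}
Cut the box into tiles $Q_\tau$, $\tau\in[m]^d$, with side lengths $b$. For a lower set $A$, let $T$ be the set of $\tau$ such that $Q_\tau$ meets $A$, and let $F:=\{\tau\in[m]^d:\tau+(1,\dots,1)\in T\}$. Both are lower sets of $[m]^d$, and $Q_\tau\subset A$ for $\tau\in F$. Hence
\[
S(A)\le\sum_{\tau\in F}S(Q_\tau)+\sum_{\tau\in T\setminus F}M(Q_\tau).
\]
The expected maximum of the first sum is at most $\sqrt v\,W(m,\dots,m)$.

The set $T\setminus F$ is determined by $T$. It has at most one element on each line parallel to $(1,\dots,1)$, so it has at most $dm^{d-1}$ elements. For fixed $T$, the second sum thus has mean at most $dm^{d-1}W(b)$, and after centering it is sub-Gaussian with variance proxy $dm^{d-1}v$. Each of the $m^{d-2}$ planar slices of $T$ can be chosen in at most $\binom{2m}m\le4^m$ ways, so there are at most $4^{m^{d-1}}$ sets $T$. The expected maximum of the second sum is therefore at most $dm^{d-1}W(b)+Cm^{d-1}\sqrt v$. With \eqref{eq:moment}, this proves \eqref{eq:tile}.

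For $d=2$, take $m=a_2$ and $b=(a_1/a_2,1)$. Doob's inequality gives $W(b)\le2\sqrt{a_1/a_2}$, so by Lemma~\ref{lem:square},
\begin{equation}\label{eq:rect}
W(a_1,a_2)\lesssim\sqrt{a_1a_2}\,\log^{3/4}(ea_2).
\end{equation}
For $d=3$, the choice $b=(2,2,2)$ gives $W(2m,2m,2m)\le\sqrt8\,W(m,m,m)+Cm^2$. Since $\sqrt8<4$, induction yields $W(m,m,m)\lesssim m^2$. Now take $m=a_3$ and $b=(a_1/a_3,a_2/a_3,1)$, and use \eqref{eq:rect}. We obtain
\[
W(a_1,a_2,a_3)\lesssim\sqrt{a_1a_2}\;a_3\log^{3/4}(ea_2/a_3).
\]
For $d>3$, maximizing over each three-dimensional slice separately gives $W(a)\le a_4\cdots a_d\,W(a_1,a_2,a_3)$.

\medskip
\noindent\emph{Lower bound.} For $d=2$, use only unions of tiles with sides $(a_1/a_2,1)$. This gives $W(a_1,a_2)\ge\sqrt{a_1/a_2}\,W(a_2,a_2)$, which matches \eqref{eq:rect}.

For $d\ge3$, use tiles with sides $(a_1/a_3,a_2/a_3,1,\dots,1)$. There are $a_3^2\prod_{l\ge3}a_l$ of them, and the sum of the indices of a tile takes at most $da_3$ values. Some value $\ell$ is therefore shared by at least $d^{-1}a_3\prod_{l\ge3}a_l$ tiles. Take all tiles with index sum less than $\ell$, together with a maximizing lower set inside each tile with index sum $\ell$. The result is a lower set, and the first group of tiles has mean zero. Thus
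\[
W(a)\ge\frac{a_3}{d}\Big(\prod_{l\ge3}a_l\Big)W\Big(\frac{a_1}{a_3},\frac{a_2}{a_3}\Big)\gtrsim a_1\cdots a_d\,h(a).
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:const}}

Assume that $n_1\ge\dots\ge n_d$, with $n_3:=1$ if $d=2$. The lower bound needs a version of $h$ that decays at a power rate in every coordinate. Let $\gamma:=1/(4dp)$ and $\lambda(s):=\{3+\log_+(s/n_3)\}^{3/4}$, and define
\begin{align*}
\tilde h(x)&:=\frac{\lambda(x_{(2)})}{\sqrt{x_{(1)}x_{(2)}}}\prod_{l=3}^d\Big(\frac{\min(x_{(2)},n_l)}{x_{(l)}}\Big)^{\gamma},\\
G&:=\sum_{s=1}^{n_2}\sum_{r=s}^{n_1}\frac{\lambda(s)^p}{(rs)^{p/2}}\prod_{l=3}^d\min(s,n_l).
\end{align*}

\begin{lemma}\label{lem:tilde}
Multiplying one coordinate of $x$ by $t\ge1$ multiplies $\tilde h(x)$ by a factor in $[t^{-1/2},t^{-\gamma}]$. Moreover $h\lesssim\tilde h$ on $L$, and
\[
H_p(L)\asymp\sum_{x\in L}\tilde h(x)^p\asymp G .
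\]
\end{lemma}

\begin{proof}
As a function of the logarithm of one coordinate, $\log\tilde h$ is continuous and piecewise smooth. Its derivative is $-1/2$ while that coordinate is the largest. While it is the second largest, the derivative lies between $-1/2$ and $-1/2+1/4+(d-2)\gamma\le-\gamma$. Otherwise the derivative is $-\gamma$. This proves the first claim.

For $x\in L$ we have $x_{(l)}\le n_l$, so the ratios in the definition of $\tilde h$ are at least one. With $\kappa:=\min(x_{(2)},n_3)/x_{(3)}$,
\[
\log(ex_{(2)}/x_{(3)})=1+\log_+(x_{(2)}/n_3)+\log\kappa\le\lambda(x_{(2)})^{4/3}(1+\log\kappa).
\]
Since $(1+\log\kappa)^{3/4}\lesssim\kappa^\gamma$, we get $h\lesssim\tilde h$.

Each ordered vector arises from at most $d!$ points of $L$, and $\sum_{j\le N}(N/j)^{\gamma p}\le2N$. Summing first over $x_{(3)},\dots,x_{(d)}$ gives $\sum_L\tilde h^p\lesssim G$. Finally, consider the points $x=(r,s,x_3,\dots,x_d)\in L$ with $r\ge s$ and $x_l\le\min(s,n_l)$ for $l\ge3$. They satisfy $h(x)\gtrsim\lambda(s)/\sqrt{rs}$, so $G\lesssim H_p(L)$.
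\end{proof}

We may take $\theta^*=0$. Put $\xi:=-\Pi_L(-\eps)$. This array is nonincreasing, and $\|\xi\|_p$ has the same law as $\|\hat\theta\|_p$. Reversing all axes and changing the sign of $\eps$ shows that $\E\|\xi\|_p^p=2\,\E\sum_x(\xi_x)_+^p$.

Let $\alpha$ range over the vectors of nonnegative integers such that $2^\alpha:=(2^{\alpha_1},\dots,2^{\alpha_d})\in L$, and write $|\alpha|:=\sum_l\alpha_l$. The dyadic boxes
\[
B_\alpha:=\{x\in L:2^{\alpha_l}\le x_l<2^{\alpha_l+1}\mbox{ for all }l\}
\]
partition $L$. Call $B_\alpha$ \emph{complete} if $|B_\alpha|=2^{|\alpha|}$. Define $\alpha^-$ by $\alpha^-_l:=(\alpha_l-1)_+$. Then $B_{\alpha^-}$ is complete and has at least $2^{|\alpha|-d}$ points, all of which are $\le2^\alpha$. The map $\alpha\mapsto\alpha^-$ is at most $2^d$-to-one. Hence
\begin{equation}\label{eq:dyadic}
H_p(L)\asymp\sum_\alpha2^{|\alpha|}h(2^\alpha)^p\asymp\sum_{\alpha:\,B_\alpha\text{ complete}}2^{|\alpha|}h(2^\alpha)^p .
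\end{equation}

\noindent\emph{Upper bound.} Put $v_\alpha:=4^{-d}2^{|\alpha|}$. A lower set $A$ of $L$ that meets $B_\alpha$ contains $B_{\alpha^-}$. Therefore
\[
|A|\ge\sum_{\alpha:\,A\cap B_\alpha\ne\emptyset}v_\alpha,\qquad\mbox{while}\qquad S(A)\le\sum_{\alpha:\,A\cap B_\alpha\ne\emptyset}M(B_\alpha).
\]
Apply this to $A=\{\xi>t\}$ with $t\ge0$. By \eqref{eq:P2}, $\sum_{x\in A}\xi_x\le S(A)$, so
\[
\sum_x(\xi_x-t)_+\le S(A)-t|A|\le\sum_\alpha v_\alpha\Big(\frac{M(B_\alpha)}{v_\alpha}-t\Big)_+ .
\]
Now \eqref{eq:integrate} gives
\begin{equation}\label{eq:determ}
\sum_x(\xi_x)_+^p\le\sum_\alpha v_\alpha^{1-p}M(B_\alpha)^p .
\end{equation}
By \eqref{eq:moment} and Lemma~\ref{lem:box}, $\E M(B_\alpha)^p\lesssim W(2^\alpha)^p\lesssim\{2^{|\alpha|}h(2^\alpha)\}^p$. Together with \eqref{eq:dyadic}, this gives $\E\|\xi\|_p^p\lesssim H_p(L)$.

\medskip
\noindent\emph{Lower bound for $p>1$.} Let $q:=p/(p-1)$, $c_\alpha:=\tilde h(2^\alpha)^{p-1}$ and $\eta:=2^{\gamma(p-1)}-1>0$. Let $A_\alpha$ be a lower set of $B_\alpha$ attaining $M(B_\alpha)$, and define the random array
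\[
g_x:=c_\alpha\big(1+\eta\,\one\{x\in A_\alpha\}\big),\qquad x\in B_\alpha .
\]
We claim that $g$ is nonincreasing. Within one box this holds because $A_\alpha$ is a lower set. If $x\le x'$ lie in different boxes $B_\alpha$ and $B_{\alpha'}$, then $\alpha\le\alpha'$ and $\alpha\ne\alpha'$. Lemma~\ref{lem:tilde} then gives $g_x\ge c_\alpha\ge(1+\eta)c_{\alpha'}\ge g_{x'}$.

By \eqref{eq:P1} and H\"older's inequality, $\langle\eps,g\rangle\le\langle\xi,g\rangle\le\|\xi\|_p\|g\|_q$. The $c_\alpha$ are not random, so Lemmas~\ref{lem:box} and~\ref{lem:tilde} and \eqref{eq:dyadic} yield
\[
\E\langle\eps,g\rangle=\eta\sum_\alpha c_\alpha\,\E M(B_\alpha)\gtrsim\sum_{\alpha:\,B_\alpha\text{ complete}}2^{|\alpha|}h(2^\alpha)^p\gtrsim H_p(L).
\]
On the other hand, for every realization of the errors,
\[
\|g\|_q^q\le(1+\eta)^q\sum_\alpha|B_\alpha|\,\tilde h(2^\alpha)^p\lesssim\sum_{x\in L}\tilde h(x)^p\lesssim H_p(L).
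\]
Hence $\E\|\xi\|_p\gtrsim H_p(L)^{1/p}$, and Jensen's inequality gives $\E\|\xi\|_p^p\gtrsim H_p(L)$.

\medskip
\noindent\emph{Lower bound for $p=1$.} Take for $g$ the indicator of a lower set attaining $M(L)$. This gives $\|\xi\|_1\ge M(L)$. By Lemmas~\ref{lem:tilde} and~\ref{lem:box},
\[
H_1(L)\asymp G\le4\sqrt{n_1n_2}\;\lambda(n_2)\prod_{l=3}^dn_l\asymp\E M(L),
\]
which completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:const}}

We may take $Q=L$ with $n_1\ge\dots\ge n_d$. For $d=2$, Lemma~\ref{lem:tilde} gives
\[
H_p(L)\asymp\sum_{s=1}^{n_2}\frac{\log^{3p/4}(es)}{s^{p/2}}\sum_{r=s}^{n_1}\frac1{r^{p/2}} .
\]
For $p>2$ this is of order one. For $p<2$ it is at most $Cn^{1-p/2}\log^{3p/4}(en_2)$. On a square of side $m\ge2$, the terms with $m/4\le s\le m/2\le r$ already have this order. For $p=2$ the sum is at most $C\log(en_1)\log^{5/2}(en_2)$. The terms with $s\le\sqrt{n_2}$ have this order, since for them the inner sum is at least $\log\{(n_1+1)/\sqrt{n_1}\}$. With Theorem~\ref{thm:const}, this also proves \eqref{eq:statdim}.

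Now let $d\ge3$. With $\mu:=\sqrt{x_{(1)}x_{(2)}}$ we have
\[
(x_1\cdots x_d)^{1/d}\le\mu\,(x_{(3)}/\mu)^{1-2/d}\le\mu\,(x_{(3)}/x_{(2)})^{1/3}.
\]
Thus $h(x)\lesssim(x_1\cdots x_d)^{-1/d}$ and $H_p(L)\lesssim\prod_l\sum_{j\le n_l}j^{-p/d}$. This is the required upper bound when $p\ne d$. For $p=d$, enlarge $L$ to the cube $[n_1]^d$ and apply Lemma~\ref{lem:tilde} to that cube:
\[
H_d(L)\lesssim\sum_{s=1}^{n_1}s^{d/2-2}\sum_{r\ge s}r^{-d/2}\lesssim\sum_{s=1}^{n_1}\frac1s\le\log(en).
\]
Finally $h(x)\ge1/x_{(1)}$, so a cube of side $m$ has $H_p\gtrsim\sum_{r\le m}r^{d-1-p}\asymp m^d\rho_{p,d}(m^d)$. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

Let $\theta\in\M$ be constant on each box of a partition $Q_1,\dots,Q_k$. Let $\zeta$ be the array equal to $\Pi_{Q_i}\eps$ on $Q_i$. The function $\psi(N):=N\rho_{p,d}(N)$ satisfies
\begin{equation}\label{eq:concave}
\psi(N)\lesssim(1+N/N_0)\,\psi(N_0)\qquad\mbox{for all }N,N_0\ge1 .
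\end{equation}
Theorem~\ref{thm:const}, Corollary~\ref{cor:const} and \eqref{eq:concave} with $N_0=n/k$ give
\begin{equation}\label{eq:zeta}
\E\|\zeta\|_p^p\asymp\sum_iH_p(Q_i)\lesssim\sum_i\psi(|Q_i|)\lesssim n\,\rho_{p,d}(n/k).
\end{equation}

Put $u:=\Pi_L(\theta+\eps)$ and $D:=\{u>\theta+t\}$. The indicator of $D$ is isotonic on each $Q_i$. Using \eqref{eq:P2} on $L$ and then \eqref{eq:P1} on each $Q_i$, we get
\[
\sum_x(u_x-\theta_x-t)_+\le\sum_{x\in D}(\eps_x-t)\le\sum_{x\in D}(\zeta_x-t)\le\sum_x(\zeta_x-t)_+ .
\]
The same argument applies to $\theta-u$ and $-\zeta$. So by \eqref{eq:integrate},
\begin{equation}\label{eq:block}
\|\Pi_L(\theta+\eps)-\theta\|_p\le\|\zeta\|_p .
\end{equation}

\noindent\emph{Part (a).} The upper bounds follow from \eqref{eq:zeta} and \eqref{eq:block} with $\theta=\theta^*$. By scaling, letting $\sigma\downarrow0$ amounts to keeping $\sigma=1$ and replacing $\theta^*$ by $s\theta^*$ with $s\to\infty$. The array $s\theta^*+\zeta$ is the projection of $s\theta^*+\eps$ onto the cone of arrays that are isotonic on each $Q_i$, and this cone contains $\M$. Under the additional assumption, for each fixed $\eps$ the array lies in $\M$ once $s$ is large. It is then the LSE. Fatou's lemma and \eqref{eq:zeta} give the lower bound.

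\medskip
\noindent\emph{Part (b).} For \eqref{eq:sharp} we follow Bellec \cite{Bellec18}. The inequality $\langle Y-\hat\theta,\theta-\hat\theta\rangle\le0$ can be written as
\[
\|\hat\theta-\theta^*\|_2^2-\|\theta-\theta^*\|_2^2\le2\langle\eps,\hat\theta-\theta\rangle-\|\hat\theta-\theta\|_2^2 .
\]
As $\hat\theta-\theta$ is isotonic on each $Q_i$, \eqref{eq:P1} lets us replace $\eps$ by $\zeta$ on the right side, which is then at most $\|\zeta\|_2^2$. Now use \eqref{eq:zeta} with $k=k(\theta)$.

For \eqref{eq:oraclep}, apply \eqref{eq:P2} to both $\hat\theta$ and $u$ on the set $\{\hat\theta>u+t\}$. This gives $\sum_x(\hat\theta_x-u_x-t)_+\le\sum_x(\theta^*_x-\theta_x-t)_+$. By symmetry and \eqref{eq:integrate}, $\|\hat\theta-u\|_p\le\|\theta^*-\theta\|_p$. With \eqref{eq:block} we obtain $\|\hat\theta-\theta^*\|_p\le2\|\theta^*-\theta\|_p+\|\zeta\|_p$. Minkowski's inequality and \eqref{eq:zeta} finish the argument.

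\medskip
\noindent\emph{Part (c).} The upper bound follows from (a), since \eqref{eq:zeta} holds for any partition into at most $k$ boxes. For the lower bound, let $L=[m]^d$ and $t:=\lfloor k^{1/d}\rfloor$. Split each axis into $t$ intervals of length $\lfloor m/t\rfloor$ or $\lceil m/t\rceil$. This gives boxes $Q_\tau$, $\tau\in[t]^d$. Let $\theta^\circ$ equal $\tau_1+\dots+\tau_d$ on $Q_\tau$. It satisfies the additional assumption in (a), and $s\theta^\circ\in\M_k$ for all $s>0$. Each $Q_\tau$ contains a cube of side $\lfloor m/t\rfloor$, whose volume is of order $n/k$. By (a) and Corollary~\ref{cor:const},
\[
\sup_{\theta^*\in\M_k}R^{(p)}(\hat\theta,\theta^*)\gtrsim\frac{t^d}{n}\,\psi\big(\lfloor m/t\rfloor^d\big)\asymp\rho_{p,d}(n/k).
\]
This proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

\noindent\emph{Upper bounds.} Let $[u,v]:=\{x:u\le x\le v\}$, and denote averages over this box by a bar. The block estimator is
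\[
\check\theta_x:=\max_{u\le x}\min_{v\ge x}\bar y_{[u,v]} .
\]
Suppose that $\theta^*\in\M$ is constant on a box $[a,b]$ containing $x$. Choosing $v=b$ for the upper bound and $u=a$ for the lower bound, we get
\[
\min_{v\ge x}\bar\eps_{[a,v]}\le\check\theta_x-\theta^*_x\le\max_{u\le x}\bar\eps_{[u,b]} .
\]
In the variables $t_l=1/(b_l-u_l+1)$, the process $\bar\eps_{[u,b]}$ has covariance $\prod_l\min(t_l,t_l')$. It is thus a Brownian sheet, observed at times $t_l\le1/(b_l-x_l+1)$. The supremum of the absolute value of a Brownian sheet on $[0,1]^d$ has finite moments. By scaling, and the same argument for the left side,
\[
\E|\check\theta_x-\theta_x^*|^p\lesssim|[x,b]|^{-p/2}+|[a,x]|^{-p/2}.
\]
The sum of these bounds over a block with $N$ points is at most $CN^{(1-p/2)_+}$ if $p\ne2$, and at most $C\log^d(eN)$ if $p=2$. Both functions of $N$ satisfy \eqref{eq:concave}. Summing over the blocks gives the upper bounds on $\mathfrak R^{(p)}_k$.

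\medskip
\noindent\emph{Lower bound.} Construct $Q_\tau$ and $\theta^\circ$ as in the proof of Theorem~\ref{thm:adapt}(c), now with $t:=\lfloor\{k/(d+1)\}^{1/d}\rfloor\ge1$. If $p>2$, let $e_\tau$ be the indicator of the greatest point of $Q_\tau$. If $p<2$, let $e_\tau:=|Q_\tau|^{-1/2}\one_{Q_\tau}$. For $\omega\in\{0,1\}^{[t]^d}$, the array $\theta^\circ+\sum_\tau\omega_\tau e_\tau$ is isotonic. It belongs to $\M_k$, because a box with one corner point removed is a disjoint union of at most $d$ boxes.

The $e_\tau$ have disjoint supports and unit Euclidean norm. So changing one $\omega_\tau$ changes the law of $Y$ by a fixed total variation distance less than one. Assouad's lemma gives
\[
\mathfrak R^{(p)}_k\gtrsim\frac1n\sum_\tau\|e_\tau\|_p^p\asymp(k/n)^{\min(p,2)/2}.
\]
The assertion about the ratio follows by comparing these bounds with \eqref{eq:rho} and \eqref{eq:main}. \qed

\end{document}
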